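\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools, amssymb, amsthm}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\newcommand{\tdeg}{\deg_{\pm}}
\newcommand{\adeg}{\widetilde{\deg}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sgn}{sign}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}

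\title{Bounded Juntas are Universal for Distribution-Free\\ Correlational SQ Learning at Every Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many correlational statistical queries (CSQs) of a given tolerance $\tau$ are needed for distribution-free learning. Gollakota, Karmalkar and Klivans~\cite{GKK20} proved that learning the $n$-variable pattern matrix class of a $k$-bit function $f$ takes $\Omega((n/k)^d\tau^2)$ queries, where $d$ is the threshold degree of $f$ in the PAC model and its approximate degree in the agnostic model. We show that, up to constant factors in the exponents, $d$ can be replaced by a quantity that may be exponentially larger: the least $d$ for which $f$ is represented by a sum of $d$-juntas of total weight $\poly(1/\tau)$. This holds for every $f$ once $n/k \ge C\log^4 n$.

Simple CSQ algorithms for weak PAC learning and for agnostic learning match the new bounds, up to a constant factor in the exponent and a polynomial change in $\tau$. As an application, agnostically learning conjunctions takes $2^{\widetilde\Theta(n/\log(1/\tau))}$ queries. At inverse-polynomial tolerance this raises the known lower bound from $2^{\Omega(\sqrt n)}$ to $2^{n/\polylog n}$.
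\end{abstract}

\section{Introduction}

The polynomial method learns a Boolean function class by representing its members as low-degree polynomials, either in sign~\cite{KS04} or pointwise~\cite{KKMS08}. Gollakota, Karmalkar and Klivans~\cite{GKK20}, building on~\cite{Fel08,She11,MS22}, proved a converse for distribution-free learners that use correlational statistical queries. If a suitably closed class has threshold or approximate degree $d$, then a learner making $q$ queries of tolerance $\tau$ must have $q/\tau^2 \ge 2^{\Omega(d)}$.

This bound merges two resources. The number of queries models running time, whereas $1/\tau^2$ models the amount of data. For agnostically learning conjunctions, the bound $q/\tau^2\ge 2^{\Omega(\sqrt n)}$ is nearly attained, but by a learner whose tolerance is exponentially small in $\sqrt n$. It leaves open whether $2^{O(\sqrt n)}$ queries would also do at tolerance $1/\poly(n)$. In this work we determine the number of queries needed at each tolerance separately.

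The answer is given by a version of degree that takes weight into account. A \emph{$d$-junta} is a function of at most $d$ coordinates. Call $P:\bits^k\to\R$ a \emph{$(d,W)$-sum} if it is a sum of real $d$-juntas whose supremum norms add up to at most $W$. For $f:\bits^k\to\bits$ and $W\ge1$, let
\begin{align*}
\tdeg(f;W) &= \min\{d : \text{some $(d,W)$-sum $P$ has } f(z)P(z)\ge 1 \text{ for all } z\},\\
\adeg(f;W) &= \min\{d : \text{some $(d,W)$-sum $P$ has } |f(z)-P(z)|\le \tfrac12 \text{ for all } z\}.
\end{align*}
As $W\to\infty$ these decrease to the threshold degree and the $\frac12$-approximate degree of $f$.

Our results concern the $(n,k,f)$-pattern matrix class $\cF$, whose members apply $f$ to $k$ literals, one from each of $k$ blocks of $n/k$ variables. The lower bounds therefore hold for any class that contains $f$ and is closed under pattern restrictions in the sense of~\cite{GKK20}. Throughout, $c=10^{-4}$, $C$ is a sufficiently large absolute constant, and we call $(n,k)$ \emph{admissible} if $k$ divides $n$, $n>k$, and $n/k\ge C\ln^4 n$.

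\begin{theorem}\label{thm:pac}
Let $(n,k)$ be admissible, let $W\ge 2$, and let $d=\tdeg(f;W)$.
\begin{enumerate}[(a)]
\item A distribution-free PAC learner for $\cF$ that uses correlational queries of tolerance $\tau\ge110\,W^{-1/3}$ and reaches error $\frac12-\tau$ makes at least $\frac{2}{3W}(n/k)^{c(d-1)}-1$ queries.
\item Error $\frac12-\tau$ can be reached with $O(kW^2)(2n/k)^d$ correlational queries of tolerance $\tau=\frac1{8W}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:agn}
Let $(n,k)$ be admissible, let $W\ge 2$, and let $d=\adeg(f;W)$.
\begin{enumerate}[(a)]
\item A distribution-free agnostic learner for $\cF$ that uses correlational queries of tolerance $\tau\in[110\,W^{-1/3},\frac1{10}]$ and reaches excess error $\frac1{100}$ makes at least $\frac{2}{3W}(n/k)^{c(d-1)}-1$ queries.
\item Excess error $\frac1{100}$ can be reached with $kW^{O(1)}(n/k)^{O(d)}$ correlational queries of tolerance $W^{-O(1)}$.
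\end{enumerate}
\end{theorem}

Thus, ignoring factors of $\poly(n/\tau)$, the query complexity at tolerance $\tau$ is $(n/k)^{\Theta(d)}$, with $d$ measured at weight $\tau^{-\Theta(1)}$. The bounds of~\cite{GKK20} have ordinary degree in place of $d$, and the difference can be exponential. Section~\ref{sec:pac} gives a class of degree $O(\log^2 n)$ that needs $2^{n/\polylog n}$ queries at inverse-polynomial tolerance. For conjunctions we obtain the following tradeoff.

\begin{corollary}\label{cor:conj}
There is a constant $\tau_0>0$ such that, for all large $n$ and $2^{-\sqrt n/\log^3 n}\le\tau\le\tau_0$, the least number $q$ of correlational queries of tolerance $\tau$ with which conjunctions on $n$ variables can be agnostically learned to excess error $\frac1{100}$ satisfies
\[
\Omega\Big(\frac{n}{\log(1/\tau)\log^4 n}\Big)\ \le\ \log q\ \le\ O\Big(\frac{n}{\log(1/\tau)}\Big).
\]
\end{corollary}

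All our lower bounds come from one statement. The main theorem of~\cite{GKK20} requires a distribution under which $f$ is \emph{exactly} uncorrelated with every small junta. We show that approximate orthogonality is enough. The error limits the tolerance to which the bound applies, but it does not limit the number of queries.

\begin{theorem}\label{thm:intro-main}
Let $(n,k)$ be admissible. Suppose that under a distribution $\mu$, the function $f$ has correlation at most $\delta$ with every Boolean $t$-junta. There is a family of function-distribution pairs, with functions in $\cF$, for which reaching error $\frac12-\tau$ takes at least $\frac23(n/k)^{ct}-1$ correlational queries of tolerance $\tau$, whenever $\tau\ge110\max\{\delta,(n/k)^{-ct}\}^{1/3}$.
\end{theorem}

The hard family is the one used in~\cite{GKK20}, but the analysis must be different. A bound on the second moment of a query's correlation constrains only $q/\tau^2$, so it cannot give Corollary~\ref{cor:conj}. We prove a tail bound instead. We view the correlation as the value of a multilinear polynomial at a random restriction. An energy decrement argument shows that the query is very insensitive to all but a few of the restricted coordinates. A one-dimensional inequality then lets us replace the insensitive coordinates by a sparse vector. At a sparse point the query is a junta, and the hypothesis applies.

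The results have three limitations. For $n/k$ below $C\ln^4 n$ we do not improve on~\cite{GKK20}, whose constant in the exponent is also better than ours. The algorithm in Theorem~\ref{thm:pac}(b) is only a weak learner. Finally, the lower bounds apply to correlational queries only.

\subsection{Related and prior work}

\paragraph{CSQ lower bounds} Feldman~\cite{Fel08} characterized distribution-free weak CSQ learning with polynomial resources by low-weight threshold representations. Malach and Shalev-Shwartz~\cite{MS22} introduced the variance method, and~\cite{GKK20} combined it with Sherstov's spectral bound for pattern matrices~\cite{She11}. That paper is the closest to ours. We take from it the hard family and the reductions from learning to correlation bounds. To our knowledge its $2^{\Omega(\sqrt n)}$ was the best query lower bound for agnostically learning conjunctions at an arbitrary inverse-polynomial tolerance.

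\paragraph{Queries versus tolerance} Bounds that separate the two resources are familiar for planted problems with a uniform or Gaussian reference distribution~\cite{FPV15,DKS17}, and Feldman~\cite{Fel17} characterizes SQ complexity by the relevant tail probabilities. The estimates for planted problems control the $L^2$ norm of a density. For the distributions that come from dual polynomials this norm can be exponential in $k$, and our proof does not use it.

\paragraph{Degree, weight and indistinguishability} Our hypothesis on $\mu$ is a form of the approximate bounded indistinguishability of Bogdanov and Williamson~\cite{BW17}. This notion and the related degree-weight tradeoffs are studied in~\cite{STT12,BW17,BMTW19,HV19}. The tradeoff for AND in Lemma~\ref{lem:and} comes from this literature, and we prove it only for completeness. What is new here is that such tradeoffs constrain arbitrary queries.

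\paragraph{Lifting} A list of queries is essentially a one-way protocol from the holder of the target to the holder of the example (compare~\cite{FX14}), and an average of juntas is a nonadaptive query algorithm. Our theorem is thus akin to query-to-communication lifting. The lifting theorems of~\cite{GLMWZ16,GPW17,KMR17} use gadgets whose size corresponds to $n/k\ge k^{\Omega(1)}$, which would leave only a small power of $n$ in our exponents. One-way lifting is studied in~\cite{MSS22} for deterministic and bounded-error protocols, whereas we need very small advantage. Two of our steps adapt known ideas. The splitting of a Dirichlet form in Lemma~\ref{lem:pin} is a discrete relative of IMS localization~\cite{Sim83}. Lemma~\ref{lem:sparse} was suggested by the comparison between noise and erasures~\cite{Sam16,PW17}.

\paragraph{SQ vs CSQ} Diakonikolas, Kane and Ren~\cite{DKR25} agnostically learn conjunctions with general statistical queries at complexity $2^{\widetilde O(n^{1/3})}$, and Patel~\cite{Pat26} uses this to separate SQ learning from dimension complexity. In particular, the agnostic bound of~\cite{GKK20} does not extend as stated to general queries, and neither does ours.

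\section{Preliminaries}

\paragraph{Notation} We write $\inn{f,g}_D=\ex_D[fg]$ and $\norm{f}_D^2=\inn{f,f}_D$. The symbol $\oplus$ denotes the coordinatewise product. For $y\in\R^n$, $U(y)$ is the set of nonzero coordinates of $y$, and $y^{j\to s}$ is $y$ with coordinate $j$ set to $s$.

A function $\Phi$ from $\bits^n$ to a Hilbert space is identified with its multilinear extension to $\R^n$, and $\partial_S\Phi$ is its mixed partial derivative in the coordinates of $S$. At a point of $[-1,1]^n$, each $\partial_S\Phi$ is a signed average of values of $\Phi$ on $\bits^n$.

\subsection{Learning with correlational queries}
In the statistical query model~\cite{Kea98}, a correlational query is a function $\phi:\bits^n\to[-1,1]$. The oracle returns any number within $\tau$ of the expected product of $\phi(x)$ and the label of $x$. In the PAC model the labels are given by a member of the class. In the agnostic model they are arbitrary, and the excess error of a hypothesis is its error minus the least error of a member of the class. Learners may be adaptive, randomized and computationally unbounded. They output a Boolean hypothesis and must succeed with probability at least $\frac23$ for every distribution and every valid oracle.

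\subsection{Approximately orthogonalizing distributions}
\begin{definition}
A distribution $\mu$ on $\bits^k$ \emph{$\delta$-orthogonalizes} $f:\bits^k\to\bits$ \emph{up to order $t$} if $|\inn{f,g}_\mu|\le\delta$ for every Boolean $t$-junta $g$.
\end{definition}
The case $\delta=0$ is the notion used in~\cite{GKK20}. Let $\cJ_t$ be the convex hull of the Boolean $t$-juntas. It is symmetric and contains every $[-1,1]$-valued $t$-junta, so the $(t,W)$-sums are exactly the members of $W\cJ_t$.

Suppose $\mu$ is as in the definition. For $|I|\le t$, the function $f_I=\ex_\mu[f\mid z_I]$, set to zero where undefined, lies in $\cJ_t$. Hence $\norm{f_I}_\mu^2=\inn{f,f_I}_\mu\le\delta$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:l2}
\inn{f,g}_\mu^2\le\delta\norm{g}_\mu^2\qquad\text{for every real $t$-junta $g$.}
\end{equation}

\subsection{Threshold and approximate degree at bounded weight}
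\begin{lemma}\label{lem:dual}
Let $f:\bits^k\to\bits$ and $t\ge0$.
\begin{enumerate}[(a)]
\item If $\tdeg(f;W)>t$, then some $\mu$ $\frac1W$-orthogonalizes $f$ up to order $t$.
\item If $\adeg(f;W)>t$, then there are a Boolean function $h$ and a distribution $\mu$ such that $\inn{f,h}_\mu>\frac12$ and $\mu$ $\frac1W$-orthogonalizes $h$ up to order $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) the assumption says that $\max_{P\in\cJ_t}\min_\mu\inn{f,P}_\mu<1/W$, and the minimax theorem applies. In (b) it says that
\[
\min_{P\in W\cJ_t}\ \max_{\norm{\psi}_1\le1}\ \sum_z\psi(z)(f(z)-P(z))>\tfrac12 .
\]
By the minimax theorem and rescaling, some $\psi$ with $\norm\psi_1=1$ satisfies
\[
\sum_z\psi(z)f(z)-W\max_{g\in\cJ_t}\sum_z\psi(z)g(z)>\tfrac12 .
\]
The first sum is at most $1$ and the maximum is nonnegative. Take $\mu=|\psi|$ and $h=\sgn\psi$, with $\sgn 0=1$.
\end{proof}

\subsection{Pattern matrices}
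Let $m=n/k$ and split $[n]$ into $k$ blocks of size $m$. A \emph{pattern} is a pair $(V,w)$, where $V$ selects one index from each block and $w\in\bits^k$. Following~\cite{She11,GKK20}, put
\[
f_{V,w}(x)=f(x_V\oplus w),\qquad D_{V,w}(x)=2^{k-n}\mu(x_V\oplus w).
\]
Under $D_{V,w}$, the string $x_V\oplus w$ has law $\mu$ and the other coordinates are independent uniform signs. The $(n,k,f)$-pattern matrix class is $\cF=\{f_{V,w}\}$, and we write $\cA(f,\mu)=\{(f_{V,w},D_{V,w})\}$.

\section{Main theorem: correlational tail bounds via approximately orthogonalizing distributions}

The following theorem takes the place of the variance bound in~\cite[Theorem 3.1]{GKK20}.

\begin{theorem}\label{thm:main}
Let $(n,k)$ be admissible, $m=n/k$, and suppose that $\mu$ $\delta$-orthogonalizes $f$ up to order $t$. For every $\phi:\bits^n\to[-1,1]$ and every $\tau\ge110\max\{\delta,m^{-ct}\}^{1/3}$, a uniformly random pattern satisfies
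\[
\pr_{V,w}\Big[\,|\inn{f_{V,w},\phi}_{D_{V,w}}|\ge\tau\Big]\le m^{-ct}.
\]
\end{theorem}

Fix $f,\mu,\phi$ as in the theorem. For $y\in\R^n$ and $z\in\bits^k$, let $\phi_y(z)$ be the value of $\phi$ at the point obtained from $y$ by multiplying block $i$ by $z_i$, for each $i$. Define
\[
G(y)=\inn{f,\phi_y}_\mu,\qquad \Phi(y)=(1,\phi_y)\in\R\times L^2(\mu).
\]
Both are multilinear in $y$. We have $\norm{\Phi}\ge1$ everywhere, while $|G|\le1$ and $\norm{\Phi}^2\le2$ on $[-1,1]^n$. If $y_{V,w}$ equals $w$ on $V$ and zero elsewhere, then
\[
\inn{f_{V,w},\phi}_{D_{V,w}}=G(y_{V,w}).
\]
The function $\phi_y$ is a $|U(y)|$-junta. So Cauchy--Schwarz and~\eqref{eq:l2} give, for all $y\in\R^n$,
\begin{equation}\label{eq:sparse}
G(y)^2\le\norm{\Phi(y)}^2,\qquad\text{and}\qquad G(y)^2\le\delta\norm{\Phi(y)}^2\ \text{ if } |U(y)|\le t .
\end{equation}
The points $y_{V,w}$ have $k$ nonzero coordinates. We pass from them to $t$-sparse points in three steps.

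\subsection{Smoothing}
Let $\nu_p$ be the product distribution on $\Omega=\{-1,0,1\}^n$ in which each coordinate is $1$ or $-1$ with probability $p/2$ each. We write $\ex_p$ for expectation over $y\sim\nu_p$. For $F:\Omega\to\R$ and $I\subseteq[n]$, define the energy of $F$ outside $I$ by
\[
\cE_p(F,I)=\frac p2\sum_{j\notin I}\sum_{s=\pm1}\ex_p\big(F(y^{j\to s})-F(y^{j\to0})\big)^2,\qquad \cE_p(F)=\cE_p(F,\emptyset).
\]

\begin{lemma}\label{lem:smooth}
Let $F=\max\{|G|-\tau/2,0\}$, and suppose that $M_0=\frac12\ex_{V,w}F(y_{V,w})^2$ is positive. Let $p_0=(\ln n)/m$ and $p_0<p_1<1$. For some $p\in[p_0,p_1]$,
\[
\ex_pF^2\ge M_0\qquad\text{and}\qquad \cE_p(F)\le\frac{\ln(1/M_0)}{\ln(p_1/p_0)}\ex_pF^2 .
\]
\end{lemma}
\begin{proof}
Put $M(p)=\ex_pF^2\le1$. Under $\nu_{p_0}$, the set $U=U(y)$ misses some block with probability at most $ke^{-p_0m}=k/n\le\frac12$. Condition on its meeting every block. Form $V$ by picking a uniform element of $U$ in each block, and let $w=y_V$. By symmetry $(V,w)$ is a uniform pattern, and by multilinearity $\ex[G(y)\mid U,V,w]=G(y_{V,w})$. Since $F^2$ is a convex function of $G$, Jensen's inequality gives $M(p_0)\ge M_0$.

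For fixed $j$ and $y$, abbreviate $F_s=F(y^{j\to s})$. Convexity gives $0\le F_0\le\frac12(F_1+F_{-1})$, so
\[
\tfrac12(F_1^2+F_{-1}^2)-F_0^2=\tfrac12\sum_{s=\pm1}(F_s-F_0)^2+F_0(F_1+F_{-1}-2F_0)\ge\tfrac12\sum_{s=\pm1}(F_s-F_0)^2 .
\]
The left side, averaged over $y$ and summed over $j$, is $M'(p)$. Thus $pM'(p)\ge\cE_p(F)$. It follows that $M$ is nondecreasing and that
\[
\int_{p_0}^{p_1}\frac{\cE_p(F)}{M(p)}\,\frac{dp}{p}\le\ln\frac{M(p_1)}{M(p_0)}\le\ln\frac1{M_0}.
\]
Choose $p$ to minimize $\cE_p(F)/M(p)$.
\end{proof}

\subsection{Pinning}
Let $K\ge100$ be a parameter. We measure the sensitivity of $\Phi$ to the coordinates in $R\subseteq[n]$ by
\[
N_R(y)=\sum_{S\subseteq R}K^{|S|}\norm{\partial_S\Phi(y)}^2 .
\]
The next lemma shows that, under any distribution of low energy, this quantity is typically bounded once a few coordinates are set aside.

\begin{lemma}\label{lem:pin}
Suppose that $50Kp\ln(Kn)\le1$, and let $F:\Omega\to[0,\infty)$ satisfy $\ex_pF^2=1$. Let $\cY$ be the set of $y\in\Omega$ for which some $J\subseteq U(y)$ has $|J|\le16\,\cE_p(F)$ and $N_{U(y)\setminus J}(y)\le e^8$. Then $\ex_p[F^2\mathbf 1_{\cY}]\ge\frac12$.
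\end{lemma}
\begin{proof}
Put $L=\ln(Kn)$. Given $I\subseteq[n]$ and $y\in\Omega$ with $U=U(y)$, define a distribution on the sets $T\subseteq[n]\setminus I$ by
\[
\lambda_{I,y}(T)=\frac{K^{|T\cap U|}\,2^{-|T\setminus U|}\,\norm{\partial_T\Phi(y)}^2}{Z_I(y)},
\]
where $Z_I(y)$ is the normalizing constant. Note that $Z_I(y)\ge N_{U\setminus I}(y)\ge1$. Let $\alpha_I(y)$ and $\gamma_I(y)$ be the means of $|T\cap U|$ and $|T\setminus U|$ under $\lambda_{I,y}$. We will repeatedly sample $T$ and add it to $I$, paying for this with energy.

\medskip\noindent\emph{Step 1: a bound on $Z_I$.}
Fix $S\subseteq U$. The vectors $\partial_{S\cup S'}\Phi(y)$, for $S'\subseteq[n]\setminus U$, are the Fourier coefficients of $\partial_S\Phi$ on the subcube where the coordinates in $U$ agree with $y$. By Parseval's identity their squared norms sum to at most $2$. Therefore
\[
\ex_{T\sim\lambda_{I,y}}\Big[(Kn)^{-|T\cap U|}2^{|T\setminus U|}\Big]\le\frac{2}{Z_I(y)}\sum_{S\subseteq U}n^{-|S|}\le\frac6{Z_I(y)} .
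\]
Taking logarithms and using Jensen's inequality,
\begin{equation}\label{eq:gibbs}
\ln(Z_I/6)+\gamma_I\ln2\le L\alpha_I .
\end{equation}

\noindent\emph{Step 2: splitting lowers the energy.}
Let $H:\Omega\to[0,\infty)$ and put $H_T(y)=H(y)\sqrt{\lambda_{I,y}(T)}$. We claim that
\begin{equation}\label{eq:drop}
\sum_T\cE_p(H_T,I\cup T)\le\cE_p(H,I)-\ex_p\Big[H^2\Big(\frac{\alpha_I}4+\frac{\ln(Z_I/6)}{4L}\Big)\Big].
\end{equation}
Fix $j\notin I$, a sign $s$, and all coordinates of $y$ other than $j$. Use subscripts $0$ and $s$ for the values of $Z_I$ and $\lambda_{I,\cdot}$ at $y^{j\to0}$ and $y^{j\to s}$, and put $a=H(y^{j\to0})$ and $b=H(y^{j\to s})$. Let $A$ and $B$ be the vectors indexed by $T\subseteq[n]\setminus(I\cup\{j\})$ whose entries are $\partial_T\Phi(y^{j\to0})$ and $\partial_{T\cup\{j\}}\Phi(y^{j\to0})$ respectively, each multiplied by $(K^{|T\cap U|}2^{-|T\setminus U|})^{1/2}$. This factor does not depend on $y_j$. With $\beta=\norm B^2$, multilinearity gives
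\begin{align*}
Z_0&=\norm A^2+\beta/2, & \lambda_0(j\in T)&=\beta/(2Z_0),\\
Z_s&=\norm{A+sB}^2+K\beta, & \lambda_s(j\in T)&=K\beta/Z_s .
\end{align*}
Moreover,
\[
2\inn{A,A+sB}=Z_0+Z_s-(K+\tfrac32)\beta\ge2\sqrt{Z_0Z_s}-2K\beta .
\]
Apply the reverse triangle inequality to each entry, then the last display, and then the inequality $2uv\le\frac12u^2+2v^2$:
\begin{align*}
\sum_{T\not\ni j}\Big(b\sqrt{\lambda_s(T)}-a\sqrt{\lambda_0(T)}\Big)^2
&\le\norm[\Big]{\frac{b(A+sB)}{\sqrt{Z_s}}-\frac{aA}{\sqrt{Z_0}}}^2\\
&\le(b-a)^2-\frac{K\beta b^2}{Z_s}+\frac{2K\beta ab}{\sqrt{Z_0Z_s}}\\
&\le(b-a)^2-\tfrac12b^2\lambda_s(j\in T)+4Ka^2\lambda_0(j\in T).
\end{align*}
Multiply by $p/2$, average over the other coordinates, and sum over $s$ and $j\notin I$. The result is
\[
\sum_T\cE_p(H_T,I\cup T)\le\cE_p(H,I)-\ex_p\Big[H^2\Big(\frac{\alpha_I}2-\frac{4Kp}{1-p}\gamma_I\Big)\Big].
\]
The hypothesis on $p$ gives $\frac{4Kp}{1-p}\le8Kp\le\frac{\ln2}{4L}$. Together with~\eqref{eq:gibbs}, this proves~\eqref{eq:drop}.

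\medskip\noindent\emph{Step 3: iteration.}
Draw $y$ with probability $\nu_p(y)F(y)^2$. Starting from $I_0=\emptyset$, draw $T_i\sim\lambda_{I_i,y}$ and set $I_{i+1}=I_i\cup T_i$. For a history $\omega=(T_0,\dots,T_{i-1})$ with union $I_\omega$, let $F_\omega(y)=F(y)\sqrt{\pr[\omega\mid y]}$. Let $E_i=\sum_\omega\cE_p(F_\omega,I_\omega)\ge0$, summed over histories of length $i$. Then $E_0=\cE_p(F)$. Applying~\eqref{eq:drop} to each $F_\omega$ gives
\[
E_{i+1}\le E_i-\frac14\ex|T_i\cap U(y)|-\frac1{4L}\ex\ln\big(Z_{I_i}(y)/6\big),
\]
where the expectations are over the whole process. Since $2>\ln6$ and the $E_i$ are nonnegative, there is a first index $i^*$ with $\ex\ln Z_{I_{i^*}}(y)\le2$. Summing over $i<i^*$ shows that $J=I_{i^*}\cap U(y)$ has $\ex|J|\le4\cE_p(F)$. Both $|J|$ and $\ln Z_{I_{i^*}}(y)$ are nonnegative. By Markov's inequality, with probability at least $\frac12$ we have $|J|\le16\cE_p(F)$ and $Z_{I_{i^*}}(y)\le e^8$. In that event $y\in\cY$.
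\end{proof}

\subsection{Sparsification}
We now show that a random sign in an insensitive coordinate can be replaced by zero, apart from terms of very small weight in which it is replaced by a nonzero integer.

\begin{lemma}\label{lem:one}
Let $100\le K\le\sqrt n$, $r\ge1$ and $\kappa=(1+\frac K{400r})^{-r}$. Let $g_0,g_1\in\R$, and let $A,B$ be vectors in a Hilbert space with $A+sB\ne0$ for all real $s$. Put
\[
\rho(s)=\frac{(g_0+sg_1)^2}{\norm{A+sB}^2},\qquad\tilde\rho(s)=\frac{(g_0+sg_1)^2}{\norm{A+sB}^2+K\norm B^2}.
\]
Then
\[
\frac{\tilde\rho(1)^r+\tilde\rho(-1)^r}2\le e^{1/n}\rho(0)^r+\kappa\sum_{s\in\mathbb Z,\ 0<|s|\le n}\rho(s)^r .
\]
\end{lemma}
\begin{proof}
Negating $(g_1,B)$ if necessary, assume $\tilde\rho(1)\ge\tilde\rho(-1)$. We may also assume $\tilde\rho(1)>0$. By homogeneity, normalize so that $g_0+g_1=1$ and $\norm{A+B}^2+K\norm B^2=1$. The left side is then at most $1$. Put
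\[
\beta=\norm B^2\le 1/K,\qquad x=\inn{A,B},\qquad\sigma=2(g_1-x).
\]
Since $x=\inn{A+B,B}-\beta$, we have $|x|\le1.1\sqrt\beta\le0.11$. Also,
\[
g_0+sg_1=1+(s-1)g_1,\qquad\norm{A+sB}^2=1+2(s-1)x+(s^2-K-1)\beta .
\]
The identity $X^2/Y=2X-Y+(X-Y)^2/Y$ now yields
\begin{align}
\rho(s)&\ge1+(s-1)\sigma+(K-s^2)\beta,\label{eq:low}\\
\tilde\rho(-1)&=1-2\sigma+\frac{(2x-\sigma)^2}{1-4x}\le1-2\sigma+4\sigma^2+20\beta.\label{eq:up}
\end{align}

\noindent\emph{Case 1: $\sigma\le K\beta$.} Then $\rho(0)\ge1$ by~\eqref{eq:low}, which suffices.

\medskip\noindent\emph{Case 2: $\sigma>K\beta$, $r\sigma\le\frac12$, and $6r^2\sigma^2-\frac12rK\beta\le\frac1n$.} By~\eqref{eq:up}, the left side is at most
\[
e^{-r\sigma+4r\sigma^2+20r\beta}\cosh(r\sigma)\le\exp\big(-r\sigma+4r\sigma^2+20r\beta+\tfrac12r^2\sigma^2\big).
\]
By~\eqref{eq:low} and the inequality $1-v\ge e^{-v-v^2}$ on $[0,\frac12]$, we have $\rho(0)^r\ge\exp(-r\sigma+rK\beta-r\sigma^2)$. So the left side divided by $\rho(0)^r$ is at most $\exp(6r^2\sigma^2-\frac12rK\beta)\le e^{1/n}$.

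\medskip\noindent\emph{Case 3: neither of the above.} Then $\sigma>K\beta$, and either $r\sigma>\frac12$ or $6r^2\sigma^2>\frac12rK\beta+\frac1n$. Each alternative implies
\[
K\beta\le12r\sigma^2\qquad\text{and}\qquad r\sigma\ge1/\sqrt{6n}.
\]
Let $\eta=\min\{r\sigma,1\}$, so that $K\beta\le12\sigma\eta$. Take $s=\lfloor K/(48\eta)\rfloor$. Then $2\le s\le n$, $s\ge K/(96\eta)$, and $s\beta\le\sigma/4$. By~\eqref{eq:low},
\[
\rho(s)\ge1+\frac{s\sigma}2-s^2\beta\ge1+\frac{s\sigma}4\ge1+\frac K{384r}.
\]
Hence $\kappa\rho(s)^r\ge1$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $K,r,\kappa$ be as in Lemma~\ref{lem:one}, with $\kappa\le n^{-4}$. Let $J,R\subseteq[n]$ be disjoint, with $|J|\le t/2$. Let $y$ be fixed on $J$, uniform in $\bits^R$ on $R$, and zero elsewhere. Then
\[
\ex\Big[\Big(\frac{G(y)^2}{N_R(y)}\Big)^r\Big]\le6\big(\delta^r+n^{-t/2}\big).
\]
\end{lemma}
\begin{proof}
For $Q\subseteq R$ write $\rho_Q=G^2/N_Q$. Fix $j\in Q$ and any $v\in\R^n$. Let $A$ and $B$ be indexed by $S\subseteq Q\setminus\{j\}$, with entries $K^{|S|/2}\partial_S\Phi(v^{j\to0})$ and $K^{|S|/2}\partial_{S\cup\{j\}}\Phi(v^{j\to0})$. For all real $s$,
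\[
N_{Q\setminus\{j\}}(v^{j\to s})=\norm{A+sB}^2\ge1,\qquad N_Q(v^{j\to s})=\norm{A+sB}^2+K\norm B^2,
\]
and $G(v^{j\to s})$ is affine in $s$. By Lemma~\ref{lem:one},
\[
\ex_{s\in\bits}\rho_Q(v^{j\to s})^r\le e^{1/n}\rho_{Q\setminus\{j\}}(v^{j\to0})^r+\kappa\sum_{0<|s|\le n}\rho_{Q\setminus\{j\}}(v^{j\to s})^r .
\]
Applying this to the coordinates of $R$ one at a time gives
\[
\ex\rho_R(y)^r\le e\sum_v\kappa^{|U(v)\cap R|}\Big(\frac{G(v)^2}{\norm{\Phi(v)}^2}\Big)^r,
\]
where $v$ agrees with $y$ outside $R$ and ranges over $\{-n,\dots,n\}^R$ on $R$. At most $(2n^2)^i$ of these vectors have $|U(v)\cap R|=i$, so their total weight is at most $(2n^2\kappa)^i\le(2n)^{-i}$. By~\eqref{eq:sparse}, the ratio in parentheses is at most $\delta$ when $i\le t/2$, and at most $1$ always. Summing the two geometric series bounds the right side by $2e(\delta^r+n^{-t/2})$.
\end{proof}

\subsection{Completing the proof}
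\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\epsilon=\max\{\delta,m^{-ct}\}$. We may assume that $\tau=110\epsilon^{1/3}\le1$, so $\epsilon<1$ and $t\ge1$. Set
\[
K=400m^{1/8}\ln n,\qquad p_0=\frac{\ln n}m,\qquad p_1=m^{1/8}p_0,\qquad r=\frac{t\ln n}{2\ln(1/\epsilon)} .
\]
We first check the hypotheses of the lemmas. Since $n\ge m\ge C\ln^4n$ with $C$ large, we have $\ln m\ge32$, $100\le K\le\sqrt n$, and
\[
50Kp_1\ln(Kn)\le30000\,m^{-3/4}\ln^3n\le1 .
\]
Since $\epsilon\ge m^{-ct}$, we have $r\ge r_0$ for $r_0=32\ln n/\ln m\in[32,\ln n]$. The quantity $(1+\frac K{400r})^r$ increases with $r$, so it is at least $(m^{1/8})^{r_0}=n^4$. Thus $\kappa\le n^{-4}$. Note also that $\epsilon^r=n^{-t/2}$.

Suppose that more than an $m^{-ct}$ fraction of the patterns have $|G(y_{V,w})|\ge\tau$. In Lemma~\ref{lem:smooth} we then have $M_0\ge\tau^2m^{-ct}/8\ge1500m^{-2ct}$. That lemma provides $p\le p_1$ with
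\[
\ex_pF^2\ge1500m^{-2ct}\qquad\text{and}\qquad\cE_p(F)\le16ct\ex_pF^2 .
\]
Apply Lemma~\ref{lem:pin} to $F/(\ex_pF^2)^{1/2}$. Recall that $F\le1$, that $F$ vanishes unless $|G|>\tau/2$, and that $256c\le\frac1{24}$. We conclude that with probability at least $750m^{-2ct}$ over $y\sim\nu_p$, some set $J$ with $|J|\le t/24$ satisfies
\begin{equation}\label{eq:event}
J\subseteq U(y)\qquad\text{and}\qquad\frac{G(y)^2}{N_{U(y)\setminus J}(y)}\ge\frac{\tau^2}{4e^8}\ge\epsilon^{2/3}.
\end{equation}

On the other hand, fix any $J$ with $|J|\le t/24$. Condition on the set $U(y)\supseteq J$ and on $y_J$. The remaining nonzero coordinates are uniform signs. By Lemma~\ref{lem:sparse} and Markov's inequality, \eqref{eq:event} has probability at most
\[
6(\delta^r+n^{-t/2})\,\epsilon^{-2r/3}\le12n^{-t/2}n^{t/3}=12n^{-t/6}.
\]
There are at most $(n+1)^{t/24}\le n^{t/12}$ choices of $J$. Hence $750m^{-2ct}\le12n^{-t/12}$. This is false, because $m\le n$ and $2c\le\frac1{12}$.
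\end{proof}

The passage to learning is the standard one.

\begin{proof}[Proof of Theorem~\ref{thm:intro-main}]
Use the family $\cA(f,\mu)$. Fix the random bits of a learner that makes at most $q$ queries, and answer every query with $0$. This determines its queries and its hypothesis. By Theorem~\ref{thm:main}, for all but a $(q+1)m^{-ct}$ fraction of the patterns, each of these functions has correlation less than $\tau$ with the target in absolute value. For such a pattern the zero answers are valid and the error exceeds $\frac12-\frac\tau2$. So against an oracle that answers $0$ whenever it may, the learner succeeds on a random pattern with probability at most $(q+1)m^{-ct}$. This must be at least $\frac23$.
\end{proof}

\section{CSQ bounds for PAC learning in terms of threshold degree at bounded weight}\label{sec:pac}

Both upper bounds use a sampling argument in the style of Bruck and Smolensky~\cite{BS92}.

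\begin{lemma}\label{lem:features}
Let $P$ be a $(d,W)$-sum, with $W\ge1$, and let $0<\xi\le1$. There is a list of $O(kW^2/\xi^2)(2m)^d$ Boolean functions on $\bits^n$ such that every $P_{V,w}$ is pointwise within $\xi$ of $W$ times an average of functions in the list.
\end{lemma}
\begin{proof}
Write $P=W\ex[g]$ for a random Boolean $d$-junta $g$. By Hoeffding's inequality and a union bound over $\bits^k$, there are $O(kW^2/\xi^2)$ such juntas whose average is pointwise within $\xi/W$ of $P/W$. For each of them, list all the functions $g_{V,w}$. There are at most $(2m)^d$ of these, since only $d$ blocks matter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
(a) Let $t=d-1$. The bound is trivial if $m^{ct}\le W$. Otherwise combine Lemma~\ref{lem:dual}(a) with Theorem~\ref{thm:intro-main}, taking $\delta=1/W\ge m^{-ct}$.

(b) Apply Lemma~\ref{lem:features} with $\xi=\frac12$ to a $(d,W)$-sum $P$ with $fP\ge1$. For any target in $\cF$ and any distribution, some function in the list has correlation at least $\frac1{2W}=4\tau$ with the target. Query the whole list and output the function with the largest answer. Its correlation is at least $2\tau$, so its error is at most $\frac12-\tau$.
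\end{proof}

The next example shows how far the new bound can exceed the one given by threshold degree.

\begin{corollary}
For every constant $a>0$ and all large $n$, there is a pattern matrix class on at most $n$ variables, consisting of decision trees of depth $O(\log^2n)$, whose PAC learning to error $\frac13$ takes $2^{\Omega(n/\log^4n)}$ correlational queries of tolerance $n^{-a}$.
\end{corollary}
\begin{proof}
Let $W=(110n^a)^3$, $b=\lceil\log_2W\rceil+1$ and $m=\lceil C\ln^4n\rceil$. Let $f$ be the product of $b$ addressing functions on disjoint variables, each using $\log_2M$ address bits to select one of $M$ data bits. Here $M$ is the largest power of two for which $k=b(M+\log_2M)$ is at most $n/m$. Then $f$ has a decision tree of depth $b(1+\log_2M)$.

Take the uniform distribution and condition on all address bits. A junta that omits one of the selected data bits is uncorrelated with $f$. If a Boolean junta reads $t_i$ data bits of the $i$th copy, and $\sum_it_i\le bM/2$, its correlation with $f$ is therefore at most $\prod_i(t_i/M)\le2^{-b}<1/W$. So no $(bM/2,W)$-sum has $fP\ge1$, and $\tdeg(f;W)>bM/2=\Omega(n/\log^4n)$. Apply Theorem~\ref{thm:pac}(a) on $km$ variables.
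\end{proof}

This class has threshold degree $O(\log^2n)$, so the bound of~\cite{GKK20} for it is at most quasipolynomial.

\section{CSQ bounds for agnostic learning in terms of approximate degree at bounded weight}

As in~\cite{GKK20}, the lower bound labels the examples by the sign of a dual witness.

\begin{proof}[Proof of Theorem~\ref{thm:agn}]
(a) Let $t=d-1$, and assume again that $m^{ct}>W$. Take $h$ and $\mu$ from Lemma~\ref{lem:dual}(b). Under $D_{V,w}$, the functions $f_{V,w}$ and $h_{V,w}$ disagree with probability $\frac12(1-\inn{f,h}_\mu)<\frac14$. An agnostic learner for $\cF$ therefore learns $\cA(h,\mu)$ to error $\frac14+\frac1{100}\le\frac12-\tau$. Apply Theorem~\ref{thm:intro-main} to $h$ and $\mu$; its hard family is $\cA(h,\mu)$.

(b) Let $\xi=\frac1{300}$, and fix a univariate polynomial that is within $\xi$ of $\sgn(v)$ for $\frac12\le|v|\le\frac32$. Compose it with a $(d,W)$-sum that approximates $f$ to within $\frac12$. The product of a $(d_1,W_1)$-sum and a $(d_2,W_2)$-sum is a $(d_1+d_2,W_1W_2)$-sum. We thus obtain an $(O(d),W')$-sum within $\xi$ of $f$, where $W'=W^{O(1)}$. Query the list from Lemma~\ref{lem:features} with tolerance $\xi/W'$. The answers determine the correlation of every $f_{V,w}$ with the labels to within $3\xi$. The function with the best estimate has correlation within $6\xi$ of the optimum, and so has excess error at most $3\xi=\frac1{100}$.
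\end{proof}

For conjunctions we need the tradeoff for AND~\cite{STT12,BW17,HV19} in the following form.

\begin{lemma}\label{lem:and}
For $k\ge2$ and $W\ge e$, $\adeg(\mathrm{AND}_k;W)=\Omega(k/\log W)$.
\end{lemma}
\begin{proof}
Let $\mathrm{AND}_k$ take the value $1$ at its accepting input, and let $P$ be a $(d,W)$-sum within $\frac12$ of it. Then $d\ge1$. Let $u(s)$ be the mean of $P$ when each bit of the accepting input is flipped independently with probability $s$. This polynomial satisfies $|u|\le\frac32$ on $[0,1]$, $u(0)\ge\frac12$, and $u(2/k)\le-\frac12+2e^{-2}<0$. Expanding each junta over the assignments to its variables shows that $|u(s)|\le W(|s|+|1-s|)^d$ for complex $s$.

Let $H(\theta)=\frac23u(\sin^2(\theta/2))$. Then $|H|\le1$ on the real line, and for real $x,y$,
\[
|H(x+iy)|\le W(\cosh y)^d\le We^{dy^2/2}.
\]
Put $Y=\sqrt{2\ln W/d}$ and $\Lambda=\sqrt{2d\ln W}$, so that $1/\Lambda\le Y$. On the lines $|y|=Y$ we have $|H|\le W^2=e^{\Lambda Y}$. The three-lines theorem gives $|H(x+iy)|\le e^{\Lambda|y|}$ for $|y|\le Y$. Cauchy's estimate on discs of radius $1/\Lambda$ then gives $|H'|\le e\Lambda$ on the real line. Between $0$ and $2\arcsin\sqrt{2/k}\le\pi\sqrt{2/k}$, the function $H$ drops by at least $\frac13$. Hence $\Lambda=\Omega(\sqrt k)$.
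\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
Let $a=\log(1/\tau)$. For the lower bound, take $m=\lceil C\ln^4n\rceil$, $k=\lfloor n/m\rfloor$ and $W=(110/\tau)^3$, and fix all but $km$ of the variables. Theorem~\ref{thm:agn}(a) and Lemma~\ref{lem:and} give $q+1\ge2^{\Omega(k/a)-O(a)}$. In the stated range $k/a=\Omega(a\log^2n)$, so the first term dominates.

For the upper bound, let $b=\lfloor c'a\rfloor^2$ for a small constant $c'>0$, and choose $\tau_0$ so that $b\ge4$. Divide the variables into $b$ groups of size at most $\lceil n/b\rceil$. Any satisfiable conjunction is the AND of $\{0,1\}$-valued conjunctions $g_1,\dots,g_b$, one on each group. Let $T_D$ be the Chebyshev polynomial of degree $D=20\sqrt b$. Since $T_D(\frac b{b-1})\ge1+D^2/b>400$, the function
\[
2\,T_D\Big(\frac{g_1+\dots+g_b}{b-1}\Big)\Big/T_D\Big(\frac b{b-1}\Big)-1
\]
is pointwise within $\frac1{200}$ of the $\pm1$-valued conjunction. It expands into conjunctions that each involve at most $D$ groups, with coefficients of total absolute value $2^{O(D)}$. This total is at most $1/(200\tau)$ if $c'$ and $\tau_0$ are small enough.

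Query every conjunction that involves at most $D$ groups. Their number is at most $(b\,3^{\lceil n/b\rceil})^D=2^{O(n/a+a\log a)}=2^{O(n/a)}$. The answers determine the correlation of every conjunction, including the constant ones, to within $\frac1{100}$. The conjunction with the best estimate has excess error at most $\frac1{100}$.
\end{proof}

\subsection{CSQ lower bounds on attribute-efficient agnostic learning of conjunctions}
An attribute-efficient learner for conjunctions of $k$ literals uses $\poly(k\log n)$ examples, which corresponds to tolerance $(k\log n)^{-O(1)}$. Approximate degree gives a lower bound of $(n/k)^{\Omega(\sqrt k)}$ queries~\cite{GKK20}. In fact such a learner can save at most a logarithmic factor in the exponent over trying all patterns.

\begin{theorem}
Let $(n,k)$ be admissible, with $k\ge\log n$. Agnostically learning conjunctions of $k$ literals to excess error $\frac1{100}$ takes $(n/k)^{\Omega(k/\log k)}$ correlational queries of tolerance $(k\log n)^{-O(1)}$.
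\end{theorem}
\begin{proof}
Decreasing the tolerance only helps the learner, so assume it is at most $\frac1{10}$. Apply Theorem~\ref{thm:agn}(a) and Lemma~\ref{lem:and} with $W=k^{O(1)}$.
\end{proof}

\section{Hardness of approximation in terms of approximate degree at bounded weight}

The variance method bounds a product of the dimension and the norm of a linear class that approximates $\cF$~\cite{MS22,GKK20}. Our tail bound separates these two parameters as well.

\begin{theorem}
Let $(n,k)$ be admissible, $B\ge1$, $W=(440B)^3$ and $d=\adeg(f;W)$. Let $\phi_1,\dots,\phi_N:\bits^n\to[-1,1]$ be arbitrary features, where $1\le N<(n/k)^{c(d-1)}/W$. There are $f'\in\cF$ and a distribution $D$ such that
\[
\min_{\norm{v}_1\le B}\ \ex_{x\sim D}\Big(f'(x)-\sum_{i=1}^Nv_i\phi_i(x)\Big)^2>\frac1{16}.
\]
\end{theorem}
\begin{proof}
Take $h,\mu$ from Lemma~\ref{lem:dual}(b) with $t=d-1$. The assumption on $N$ gives $m^{-ct}<1/W$, so Theorem~\ref{thm:main} applies to $h$ with $\tau=110W^{-1/3}=\frac1{4B}$. As $Nm^{-ct}<1$, there is a pattern for which every feature has correlation less than $\frac1{4B}$ in absolute value with $h_{V,w}$ under $D=D_{V,w}$. Let $f'=f_{V,w}$. For $g=\sum_iv_i\phi_i$ with $\norm v_1\le B$,
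\[
\norm{f'-g}_D\ge\inn{f'-g,h_{V,w}}_D>\tfrac12-\tfrac14=\tfrac14 .\qedhere
\]
\end{proof}

By Lemma~\ref{lem:and}, a linear class with bounded features and $\ell_1$ norm $\poly(n)$ that approximates every conjunction to squared loss $\frac1{16}$ under every distribution must have $2^{\Omega(n/\log^5n)}$ features. Without the norm bound, the $2^{\widetilde O(\sqrt n)}$ monomials of degree $O(\sqrt n)$ suffice.

\end{document}
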